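\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tr}{\mathsf{T}}

\title{\bf Minimax Rates for Global Consensus Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
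\maketitle

\begin{abstract}
Global consensus Monte Carlo handles a likelihood that is split across $b$ machines by giving each machine a noisy proxy of the $d$-dimensional parameter.
In a Gaussian model, its tuned Gibbs sampler estimates the posterior mean with mean squared error of order $N^{-2/3}$ after $N$ sweeps.
We determine how far this can be improved using the output of the local samplers.
We assume fixed $b\ge3$ and $d$, a Gaussian prior, Gaussian kernels with a common variance, and exact conditional sampling.
The likelihood terms have $s$ bounded derivatives, and their logarithms are bounded Lipschitz perturbations of smooth concave functions.
If each sweep reveals only the mean of the proxies, the minimax rate is $N^{-2s/(2s+1)}$; in particular, linear bias correction is optimal when $s=2$.
If it also reveals their sum of squares, as the sequential Monte Carlo version of the method requires, the minimax error relative to the posterior variance is $bd(\log N)^2/(s^2N)$, up to absolute constants for large $N$.
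The bias-corrected sequential sampler attains this.
If the individual proxies are used, the rate is $1/N$.
The lower bounds cover all adaptive choices of kernel variance and all forms of post-processing.
\end{abstract}

\section{Introduction}

When the data for a Bayesian analysis are held on several computing nodes, a Monte Carlo algorithm can learn about them only through what those nodes report.
We consider here how the content of these reports limits the accuracy with which a posterior mean can be computed.
The posterior density on $\reals^d$ is
\begin{equation}
\pi(z)\propto\mu(z)\prod_{j=1}^b f_j(z),
\label{eq:target}
\end{equation}
where $\mu$ is the prior and the likelihood term $f_j$ is known only to node $j$.

The global consensus framework of \citet{Rendell2021}, also developed by \citet{Vono2019} as the split Gibbs sampler, gives node $j$ a proxy $X_j$ of the parameter $Z$.
The two are tied together by a kernel of variance $\lambda$.
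Reducing $\lambda$ reduces the bias but slows the Gibbs sampler.
For a univariate Gaussian model, \citet{Rendell2021} show that the best compromise has mean squared error of order $N^{-2/3}$ after $N$ sweeps.
They propose two improvements: a sequential Monte Carlo (SMC) sampler along decreasing values of $\lambda$, and a linear regression on $\lambda$ that is extrapolated to zero.
Both are supported by simulations.
To our knowledge no rate is known for either, nor any lower bound on what other refinements could achieve.

We obtain matching upper and lower bounds for Gaussian priors and kernels, exact conditional sampling, $b\ge3$ blocks, and a class of likelihood terms with $s$ bounded derivatives (Assumption~\ref{ass:class}).
The starting point is that the two algorithms use the proxies in different ways.
The Gibbs update of $Z$ needs only their mean $\bar X$, while the SMC weights need one further scalar, $S=\sum_j|X_j-\bar X|^2$.
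This scalar changes the minimax rate, and access to the individual proxies changes it again.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Report from each sweep & Minimax rate & Attained by\\
\hline
$\bar X$ & $N^{-2s/(2s+1)}$ & Gibbs sampler with extrapolation\\
$(\bar X,S)$ & $bd\,(\log N)^2/(s^2N)$ & SMC sampler with extrapolation\\
$(X_1,\dots,X_b)$ & $1/N$ & the estimator of Section~\ref{subsec:labelled}\\
\hline
\end{tabular}
\end{center}

Thus no use of the $Z$-chains alone improves on $N^{-2/3}$ when $s=1$.
When $s=2$, linear bias correction gives $N^{-4/5}$, and no nonlinear or higher-order correction has a better worst-case rate, even if every $f_j$ is known to be strongly log-concave.
The SMC sampler beats all of these rates.
The factor $bd(\log N)^2$ that it pays is shared by every procedure based on $(\bar X,S)$, so it cannot be removed by a better schedule, resampling scheme or stopping rule.

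Section~\ref{sec:model} states the main theorem, treats the Gibbs sampler and reviews related work.
The remaining upper bounds are proved in Section~\ref{sec:smc}.
Section~\ref{sec:examples} constructs the examples that give the lower bounds, and Section~\ref{sec:conclusion} discusses their scope.
Three supporting lemmas are proved in the supplement that follows.

\section{The instrumental model and its output}
\label{sec:model}

We write $\nu(g)$ for the integral of $g$ under $\nu$, $|\cdot|$ for the Euclidean norm, $z^{(\alpha)}$ for the $\alpha$th coordinate of $z$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.
Positive constants $c$ and $C$ may change from line to line.
They depend only on $b$, $d$ and the numbers $s$ and $L$ introduced below, as do the constants in $O(\cdot)$ and the meaning of `large $N$'.
Constants $c_\star$ and $C_\star$ may also change, but are absolute.

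\subsection{Model and assumptions}

We take $\mu=\dnorm(0,I)$.
For $\lambda>0$ the instrumental density is
\[
\tpi_\lambda(z,x_{1:b})\coloneqq\frac{1}{\cZ_\lambda}\,\mu(z)\prod_{j=1}^b\dnorm(x_j;z,\lambda I)f_j(x_j).
\]
Let $f_j^{(\lambda)}$ be the convolution of $f_j$ with $\dnorm(0,\lambda I)$, and let $F_\lambda\coloneqq\prod_jf_j^{(\lambda)}$.
Then $\cZ_\lambda=\mu(F_\lambda)$, and the $Z$-marginal is $\pi_\lambda=\mu F_\lambda/\cZ_\lambda$.
We extend these last definitions to $\lambda=0$, so that $\pi_0=\pi$.

Given $Z=z$ the proxies are independent, and the full conditionals are
\begin{align}
\tpi_\lambda(x_j\mid z)&\propto\dnorm(x_j;z,\lambda I)f_j(x_j),\label{eq:condx}\\
\tpi_\lambda(z\mid x_{1:b})&=\dnorm\big(z;\beta\bar x,(1-\beta)I\big),\qquad\beta\coloneqq b/(b+\lambda).\label{eq:condz}
\end{align}
One iteration of the Gibbs sampler draws from \eqref{eq:condx} and then from \eqref{eq:condz}.

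\begin{assumption}
\label{ass:class}
For an integer $s\ge1$, a constant $L$, and each $j\in\{1,\dots,b\}$:
\begin{enumerate}
\item[(a)] $f_j=\exp(-V_j-W_j)$, where $V_j$ is twice continuously differentiable with $0\preceq\nabla^2V_j\preceq LI$, and $W_j$ is $L$-Lipschitz with $|W_j|\le L$;
\item[(b)] $f_j(0)\ge1/L$, and $f_j$ and its weak partial derivatives of order at most $s$ are bounded in absolute value by $L$.
\end{enumerate}
\end{assumption}

We denote this class of tuples $f_{1:b}$ by $\cF_s$.
Gaussian linear regression and logistic regression likelihoods belong to it for every $s$, with a suitable $L$.
Let $f_\circ(x)\coloneqq\exp(-|x|^2/2)$.
We suppose throughout that $L$ is large enough for $f_\circ$ to satisfy (b) with $L-1$ in place of $L$; in particular $L\ge2$.

\subsection{Reports and minimax rates}

In a \emph{sweep}, the central node chooses a pair $(z,\lambda)\in\reals^d\times(0,\infty)$, and each node $j$ makes a fresh draw $X_j$ from \eqref{eq:condx}.
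The central node then receives a \emph{report} of one of three types:
\[
\text{I: }\ \bar X\coloneqq\frac1b\sum_{j}X_j;\qquad
\text{II: }\ \bar X\ \text{ and }\ S\coloneqq\sum_j|X_j-\bar X|^2;\qquad
\text{III: }\ X_{1:b}.
\]
A \emph{procedure} performs at most $N$ sweeps and returns an estimate $\hat\eta$.
Each pair $(z,\lambda)$, and the final estimate, may be any randomised function of the reports received so far.
The procedure knows $(b,d,s,L)$ and has no other access to $f_{1:b}$.

By \eqref{eq:condz}, any estimator computed from the $Z$-values of Gibbs chains is a procedure of type I, whatever starting points and values of $\lambda$ are used.
The ratio $\tpi_{\lambda'}(z,x_{1:b})/\tpi_\lambda(z,x_{1:b})$ depends on its arguments only through $\sum_j|x_j-z|^2=S+b|\bar x-z|^2$.
Type II therefore includes SMC, annealed importance sampling, simulated and parallel tempering, and path sampling over $\lambda$, when these use Gibbs moves.
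Moving one particle once counts as one sweep.

Like \citet{Rendell2021} we estimate the posterior mean, and we fix $\varphi(z)\coloneqq z^{(1)}$.
For each type of report define
\[
\cR(N)\coloneqq\inf_{\text{procedures}}\ \sup_{f_{1:b}\in\cF_s}\frac{\E[(\hat\eta-\pi(\varphi))^2]}{\var_\pi(\varphi)}.
\]
On this scale, the average of $N$ independent draws from $\pi$ would have error $1/N$.

\begin{theorem}
\label{thm:main}
In the model above, fix $b\ge3$, $d\ge1$, $s\ge1$ and $L$.
For all large $N$,
\begin{align}
c\,N^{-2s/(2s+1)}&\le\cR_{\mathrm I}(N)\le C\,N^{-2s/(2s+1)},\label{eq:I}\\
c_\star\frac{bd}{s^2}\frac{(\log N)^2}{N}&\le\cR_{\mathrm{II}}(N)\le C_\star\frac{bd}{s^2}\frac{(\log N)^2}{N},\label{eq:II}\\
c/N&\le\cR_{\mathrm{III}}(N)\le C/N.\label{eq:III}
\end{align}
If $s\ge2$, the lower bounds remain true when $\cF_s$ is restricted to terms with $\frac12I\preceq-\nabla^2\log f_j\preceq2I$.
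The upper bounds also hold for $b\in\{1,2\}$.
\end{theorem}

\subsection{Bias correction for the Gibbs sampler}
\label{subsec:gibbs}

The upper bounds rest on three lemmas, each of which holds uniformly over $\cF_s$.
Let $\mathbf f(x_{1:b})\coloneqq\prod_jf_j(x_j)$, and let $\mathbf f_\Sigma$ be its convolution with $\dnorm(0,\Sigma)$ on $\reals^{bd}$.

\begin{lemma}
\label{lem:compare}
Let $\lambda\in[0,1]$.
If $0\preceq\Sigma'\preceq\Sigma\preceq\lambda I$, then $\mathbf f_{\Sigma'}\le e^{C\sqrt\lambda}\,\mathbf f_\Sigma$.
In particular $F_{\lambda'}\le e^{C\sqrt\lambda}F_\lambda$ for $0\le\lambda'\le\lambda$.
Moreover $c\le\cZ_\lambda\le C$, $\pi_\lambda\le C\mu$, $\var_{\pi_\lambda}(\varphi)\ge c$, and $\pi_\lambda\ge c$ on the ball $B\coloneqq\{z:|z|\le1/(2L^2\sqrt d)\}$.
\end{lemma}

\begin{lemma}
\label{lem:smooth}
As functions of $\lambda$, the quantities $\cZ_\lambda$, $\pi_\lambda(\varphi)$ and $\pi_\lambda(\varphi^2)$ are continuous on $[0,1]$ and smooth on $(0,1]$.
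On $(0,1]$ their derivatives of order at most $s$ are bounded by $C$, and their second derivatives by $C/\lambda$.
\end{lemma}

\begin{lemma}
\label{lem:gap}
For $\lambda\in(0,1]$, the transition operator $P_\lambda$ of the $Z$-chain is self-adjoint on $L^2(\pi_\lambda)$, and has norm at most $1-c\lambda$ on functions of mean zero.
\end{lemma}

One derivative of $f_j^{(\lambda)}$ in $\lambda$ costs two derivatives in space, so Lemma~\ref{lem:smooth} gives twice the regularity that a pointwise argument would.

Let $\zeta^i=(Z^i,X^i_{1:b})$ be the stationary Gibbs chain.
For $k\ge1$ we have $\E[g(\zeta^k)\mid\zeta^0]=P_\lambda^{k-1}g_1(Z^0)$, where $g_1(z)=\E[g(\zeta^1)\mid Z^0=z]$.
Summing the autocovariances with Lemma~\ref{lem:gap} gives
\begin{equation}
\var\Big[\frac1m\sum_{i=1}^mg(\zeta^i)\Big]\le\frac{C\,\tpi_\lambda(g^2)}{m\lambda}.
\label{eq:avg}
\end{equation}

We adopt two conventions.
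First, each final estimate is projected onto a fixed interval $[-C,C]$ containing all possible values of $\pi(\varphi)$, which cannot increase its error.
Second, each chain starts from the uniform distribution on $B$ and has a burn-in of $C\lambda^{-1}\log N$ sweeps.
By Lemmas~\ref{lem:compare} and~\ref{lem:gap} it is then within $N^{-2}$ of stationarity in total variation.
We use at most $N$ chains, so treating them as stationary changes the mean squared error by $O(1/N)$.

For the bias correction, let
\[
\kappa_i\coloneqq\prod_{0\le k<s,\ k\ne i}\frac{2^k}{2^k-2^i},\qquad i\in\{0,\dots,s-1\},
\]
so that $\sum_i\kappa_iq(2^i\lambda)=q(0)$ for every polynomial $q$ of degree less than $s$.
Since $\prod_{k\ge1}(1-2^{-k})>1/4$, we have $|\kappa_i|\le4\prod_{k=1}^i(2^k-1)^{-1}$.
This bound, Taylor's theorem and Lemma~\ref{lem:smooth} give, for $2^{s-1}\lambda\le1$,
\begin{equation}
\sum_i|\kappa_i|\le10,\qquad\Big|\sum_i\kappa_i\pi_{2^i\lambda}(\varphi)-\pi(\varphi)\Big|\le C\lambda^s.
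\label{eq:extrap}
\end{equation}

Now take $\lambda=N^{-1/(2s+1)}$.
Let $\eta_i$ be the average of $\varphi(Z)$ over $\lfloor N/(2s)\rfloor$ iterations at kernel variance $2^i\lambda$, and return $\sum_i\kappa_i\eta_i$.
The burn-in costs $o(N)$ sweeps.
By \eqref{eq:avg} and \eqref{eq:extrap} the mean squared error is $O(\lambda^{2s}+1/(N\lambda))$, which proves the upper bound in \eqref{eq:I}.
For $s=1$ this is the uncorrected average.
For $s=2$ it is $2\eta_0-\eta_1$, the regression estimate of \citet{Rendell2021} applied to two Gibbs averages.

\subsection{Related approaches}

The closest earlier result is the rate $N^{-2/3}$ of \citet{Rendell2021}.
Beyond Gaussian models, \citet{Vono2021} and \citet{Vono2022} bound the total variation bias by $O(\sqrt\lambda)$ for Lipschitz potentials and by $O(\lambda)$ for smooth, strongly convex ones.
In the latter case \citet{Vono2022} also obtain a contraction rate of order $\lambda$, which for ergodic averages leads again to $N^{-2/3}$.
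Inexact local updates are studied by \citet{Plassier2021}, and more general networks by \citet{Yuan2023}.
These works analyse particular chains, and do not bound the performance of arbitrary estimators.
Gaussian smoothing of the factors appears earlier in \citet{WangDunson2013}, and \citet{Carlotti2026} use local regression to extrapolate to consensus from separate samples of the factors.

Extrapolation is a standard means of reducing simulation bias \citep[e.g.][]{TalayTubaro1990}.
\citet{Lam2019} give a minimax analysis of weighted averages of biased runs, optimising constants under a postulated expansion of the bias and variance.
In our problem a procedure observes whole trajectories, which could carry much more information than their averages.
That the variance of annealing estimators grows with the squared length of the annealing path is also familiar \citep{GelmanMeng1998}.
The path here has length of order $\sqrt{bd}\log(1/\lambda)$, which suggests the upper bound in \eqref{eq:II}, but says nothing about other estimators.
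A lower bound for estimating partition functions from Gibbs samples is given by \citet{Kolmogorov2018}, in a model without the product structure \eqref{eq:target}.

Our SMC analysis uses the usual martingale decomposition \citep{DelMoral2004}, with stability expressed through bounds on the Feynman--Kac operators as in \citet{Schweizer2012}.
The idea that small, rapidly oscillating perturbations can move a nonlinear functional while remaining hard to detect comes from nonparametric statistics \citep{BickelRitov1988,BirgeMassart1995}.
There the perturbations are concealed by random signs.
We instead make them cancel between blocks, which allows a two-point argument that is unaffected by adaptive sampling.

\section{Sequential Monte Carlo and path sampling}
\label{sec:smc}

We analyse the SMC sampler of \citet{Rendell2021} with a geometric schedule, Gibbs moves and multinomial resampling at every step.
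Set
\[
r\coloneqq\lceil\sqrt{bd}\,\rceil,\qquad
\lambda_p\coloneqq2^{-p/r},\qquad
n\coloneqq r\Big\lceil\frac{\log_2N}{2s}\Big\rceil,\qquad
m\coloneqq\Big\lfloor\frac{N}{2n+2}\Big\rfloor.
\]
Let $M_p$ be the Gibbs kernel for $\tpi_{\lambda_p}$, and let $w_p\coloneqq\tpi_{\lambda_p}/\tpi_{\lambda_{p-1}}$.
The algorithm needs $w_p$ only up to a constant factor.

\begin{enumerate}
\item Let $\zeta_0^1,\dots,\zeta_0^m$ be consecutive states of a Gibbs chain with $\lambda_0=1$, after burn-in.
\item For $p=1,\dots,n$, draw $m$ ancestors independently with probabilities proportional to $w_p(\zeta_{p-1}^i)$. Move each with $M_p$ to obtain $\zeta_p^1,\dots,\zeta_p^m$.
\item Writing $\nu_p$ for the empirical distribution of the particles at step $p$, return
\[
\hat\eta=\sum_{i=0}^{s-1}\kappa_i\,\nu_{n-ir}(\varphi).
\]
\end{enumerate}
For large $N$ this is a type II procedure with at most $N$ sweeps.

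\subsection{Stability of the weights}

The $Z$-components hardly move once $\lambda_p$ is small, so stability cannot come from mixing.
It comes from the fact that the expected next weight is bounded by a number close to one, wherever the particle is.

\begin{lemma}
\label{lem:weights}
For all $q\ge0$ and $z\in\reals^d$,
\[
w_{q+1}\le C,\qquad
M_qw_{q+1}\le e^{C\sqrt{\lambda_q}},\qquad
\int w_{q+1}(z,x)\,\tpi_{\lambda_{q+1}}(x\mid z)\diff x\le\sqrt2\,e^{C\sqrt{\lambda_q}}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_q$, $\lambda'=\lambda_{q+1}$ and $x=x_{1:b}$.
Lemmas~\ref{lem:compare} and~\ref{lem:smooth} give $\cZ_\lambda/\cZ_{\lambda'}\le e^{C\lambda}$.
The ratio of the kernels is at most $(\lambda/\lambda')^{bd/2}$, and the first bound follows.

Let $k_\lambda(x)\coloneqq\int\mu(z)\prod_j\dnorm(x_j;z,\lambda I)\diff z$.
Integrating out the new value of $Z$ shows that, at a state with first component $z$,
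\[
M_qw_{q+1}=\frac{\cZ_\lambda}{\cZ_{\lambda'}}\frac1{F_\lambda(z)}\int\frac{k_{\lambda'}(x)}{k_\lambda(x)}\,\mathbf f(x)\prod_j\dnorm(x_j;z,\lambda I)\diff x.
\]
Let $\Pi$ be the orthogonal projection $x\mapsto(x_j-\bar x)_{j\le b}$.
Under $k_\lambda$, the variables $\bar x\sim\dnorm(0,(1+\lambda/b)I)$ and $\Pi x\sim\dnorm(0,\lambda\Pi)$ are independent, so $k_{\lambda'}/k_\lambda$ has two factors.
The factor from $\bar x$ is at most $(1+\lambda/b)^{d/2}$.
The factor from $\Pi x$ turns $\prod_j\dnorm(x_j;z,\lambda I)$ into the Gaussian density with the same mean and covariance $\Sigma'=\lambda(I-\Pi)+\lambda'\Pi$.
Hence $M_qw_{q+1}\le e^{C\lambda}\,\mathbf f_{\Sigma'}(z,\dots,z)/F_\lambda(z)$, and Lemma~\ref{lem:compare} gives the second bound.

Define $\lambda''\le\lambda'$ by $1/\lambda''=2/\lambda'-1/\lambda$.
Completing the square, the integral in the third bound equals
\[
\frac{\cZ_\lambda}{\cZ_{\lambda'}}\,\big\{1-(1-\lambda'/\lambda)^2\big\}^{-bd/2}\,\frac{F_{\lambda''}(z)}{F_{\lambda'}(z)}.
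\]
Since $(1-\lambda'/\lambda)^2\le(\log2)^2/r^2\le1/(2bd)$, Bernoulli's inequality bounds the middle factor by $\sqrt2$.
Lemma~\ref{lem:compare} bounds the last.
\end{proof}

Define positive operators by $Q_{p,p}g\coloneqq g$ and $Q_{q,p}g\coloneqq w_{q+1}M_{q+1}Q_{q+1,p}g$ for $q<p$.
They satisfy $\tpi_{\lambda_q}(Q_{q,p}g)=\tpi_{\lambda_p}(g)$.
Iterating Lemma~\ref{lem:weights}, and using $\sum_{i\ge q}\sqrt{\lambda_i}\le C\sqrt{\lambda_q}$, we obtain
\begin{equation}
M_qQ_{q,p}1\le e^{C\sqrt{\lambda_q}},\qquad Q_{q,p}1\le C.
\label{eq:stable}
\end{equation}

\subsection{Error of the bias-corrected estimate}

Let $\gamma_p\coloneqq\nu_p\prod_{q=1}^p\nu_{q-1}(w_q)$, and let $\cG_q$ be the history of the particles up to step $q$.
Given $\cG_{q-1}$, the total mass $\gamma_q(1)$ is known, the new particles are i.i.d., and $\E[\gamma_q(g)\mid\cG_{q-1}]=\gamma_{q-1}(w_qM_qg)$.
Therefore $\E[\gamma_p(g)]=\tpi_{\lambda_p}(g)$, and
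\begin{equation}
\gamma_p(g)-\tpi_{\lambda_p}(g)=(\nu_0-\tpi_{\lambda_0})(Q_{0,p}g)+\sum_{q=1}^p\Delta_q,
\label{eq:mart}
\end{equation}
where the terms $\Delta_q\coloneqq\gamma_q(1)\{\nu_q(Q_{q,p}g)-\E[\nu_q(Q_{q,p}g)\mid\cG_{q-1}]\}$ are martingale differences.

First take $g=1$, and let $A\coloneqq\max_{p\le n}\|\gamma_p(1)-1\|_4$, which is finite because the weights are bounded.
By \eqref{eq:avg} and \eqref{eq:stable}, the first term on the right of \eqref{eq:mart} is bounded and has variance at most $C/m$.
Its $L^4$ norm is thus at most $Cm^{-1/4}$.
The fourth moment bound for averages of bounded i.i.d.\ variables gives $\|\Delta_q\|_4\le Cm^{-1/2}(1+A)$.
The Burkholder and Minkowski inequalities give $\|\sum_q\Delta_q\|_4^2\le C_\star\sum_q\|\Delta_q\|_4^2$, so $A\le Cm^{-1/4}+C(n/m)^{1/2}(1+A)$.
As $n=O(\log N)$, for large $N$ we have
\begin{equation}
A\le Cm^{-1/4}.
\label{eq:mass}
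\end{equation}

Next take $g=\varphi-\pi_{\lambda_p}(\varphi)$, and write $\psi_q\coloneqq Q_{q,p}g$ and $v_p\coloneqq\var_{\pi_{\lambda_p}}(\varphi)$.
By H\"older's inequality and \eqref{eq:stable}, $\psi_q^4\le CQ_{q,p}(g^4)$, so $\tpi_{\lambda_q}(\psi_q^4)\le C$.
Equations \eqref{eq:avg} and \eqref{eq:mart} then yield
\[
\E[\gamma_p(g)^2]\le\frac Cm+\frac1m\sum_{q=1}^p\E[\gamma_q(1)\gamma_q(\psi_q^2)].
\]
Since $\gamma_q(\psi_q^2)^2\le\gamma_q(1)\gamma_q(\psi_q^4)$, the Cauchy--Schwarz inequality and \eqref{eq:mass} give
\[
\E[\gamma_q(1)\gamma_q(\psi_q^2)]-\tpi_{\lambda_q}(\psi_q^2)
\le\E[(\gamma_q(1)-1)^2\gamma_q(1)]^{1/2}\,\tpi_{\lambda_q}(\psi_q^4)^{1/2}\le Cm^{-1/4}.
\]
For $q<p$ we have $\psi_q=w_{q+1}u$, where $u\coloneqq M_{q+1}Q_{q+1,p}g$ is a function of $z$ alone.
By \eqref{eq:stable}, $u^2\le e^{C\sqrt{\lambda_q}}M_{q+1}Q_{q+1,p}(g^2)$.
The third bound of Lemma~\ref{lem:weights} now gives
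\[
\tpi_{\lambda_q}(\psi_q^2)=\tpi_{\lambda_{q+1}}(w_{q+1}u^2)\le\sqrt2\,e^{C\sqrt{\lambda_q}}\,v_p,
\]
while $\tpi_{\lambda_p}(\psi_p^2)=v_p$.
For the $s$ indices $p=n-ir$, Lemma~\ref{lem:smooth} gives $v_p=\var_\pi(\varphi)+O(\lambda_n)$, and $\lambda_n\le N^{-1/(2s)}$.
Summing over $q$, we conclude that for these indices
\[
\E[\gamma_p(g)^2]\le\frac{\sqrt2\,n\var_\pi(\varphi)+C}{m}.
\]

By \eqref{eq:mass}, with probability at least $1-C/m$ all $s$ of the masses $\gamma_p(1)$ are at least $1/2$.
On this event $|\nu_p(\varphi)-\pi_{\lambda_p}(\varphi)|\le2|\gamma_p(g)|$, and off it the projected estimate has bounded error.
Since $\lambda_{n-ir}=2^i\lambda_n$, \eqref{eq:extrap} gives
\[
\|\hat\eta-\pi(\varphi)\|_2\le20\Big(\frac{\sqrt2\,n\var_\pi(\varphi)+C}{m}\Big)^{1/2}+\frac{C}{\sqrt m}+\frac C{\sqrt N}.
\]
As $n\to\infty$ and $\var_\pi(\varphi)\ge c$, every term involving $C$ is eventually negligible.
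The mean squared error divided by $\var_\pi(\varphi)$ is then at most $C_\star n^2/N$.
Since $r^2\le4bd$, this proves the upper bound in \eqref{eq:II}.

\subsection{Path sampling using the individual proxies}
\label{subsec:labelled}

With reports of type III we integrate $D(\lambda)\coloneqq\partial_\lambda\pi_\lambda(\varphi)$, as in path sampling \citep{GelmanMeng1998}, but use a different estimate of the integrand.
Let $g_j\coloneqq\nabla\log f_j^{(\lambda)}$.
The heat equation gives $2\partial_\lambda\log F_\lambda=\Delta F_\lambda/F_\lambda-\sum_{j\ne l}g_j^\tr g_l$, where $\Delta$ is the Laplacian.
Substituting this into $D(\lambda)=\cov_{\pi_\lambda}(\varphi,\partial_\lambda\log F_\lambda)$ and integrating the Laplacian by parts,
\begin{equation}
D(\lambda)=-\pi_\lambda(\varphi)+\tfrac12\cov_{\pi_\lambda}(\varphi,U),\qquad
U(z)\coloneqq|z|^2-\sum_{j\ne l}g_j(z)^\tr g_l(z).
\label{eq:D}
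\end{equation}

Under \eqref{eq:condx} we have $g_j(z)=\E[(X_j-z)/\lambda]=\E[\nabla\log f_j(X_j)]$.
Assumption~\ref{ass:class} implies $|\nabla V_j(0)|^2\le2L\{V_j(0)-\inf V_j\}\le C$, so $|\nabla\log f_j(x)|\le C(1+|x|)$ almost everywhere.
Also $\tpi_\lambda(z,x_{1:b})\le C\mu(z)\prod_j\dnorm(x_j;z,\lambda I)$.
Hence each moment of $g_j(Z)$ and of $(X_j-Z)/\sqrt\lambda$ under $\tpi_\lambda$ is bounded uniformly in $\lambda\in(0,1]$.

Given $Z\sim\pi_\lambda$, perform $\lceil1/\lambda\rceil$ sweeps at the same pair $(Z,\lambda)$, and let $\hat g_j$ be the average of the resulting values of $(X_j-Z)/\lambda$.
By Burkholder's inequality $\|\hat g_j\|_8\le C$.
Substituting $\hat g_j$ for $g_j$ in $U$ gives an estimate $\hat U$.
It is conditionally unbiased, because distinct nodes sample independently, and both $\hat U$ and $\varphi(Z)\hat U$ have bounded second moments.

Run two independent chains, and keep $m$ states from each, spaced $\lceil1/\lambda\rceil$ iterations apart.
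Let $A_1$ be the average of $\varphi$ over the first chain, and let $A_2$ and $A_3$ be the averages of $\hat U$ and $\varphi\hat U$ over the second, with fresh sweeps used for each $\hat U$.
By Lemma~\ref{lem:gap} each average has variance at most $C/m$.
By \eqref{eq:D},
\[
\hat D(\lambda)\coloneqq-A_1+\tfrac12(A_3-A_1A_2)
\]
is unbiased for $D(\lambda)$, with variance at most $C/m$.
It costs at most $C(m+\log N)/\lambda$ sweeps.

Let $J\coloneqq\lceil N^{3/5}\rceil$.
For $k=1,\dots,J$, compute $\hat D(k/J)$ independently with $m=m_k\coloneqq\lceil Nk^{1/2}J^{-3/2}\rceil$.
Estimate $\pi_1(\varphi)$ by $N$ Gibbs iterations, and subtract $J^{-1}\sum_k\hat D(k/J)$.
Since $|D|\le C$ and $|D'(\lambda)|\le C/\lambda$ by Lemma~\ref{lem:smooth}, the Riemann sum approximates $\int_0^1D$ to within $O(J^{-1}\log J)=o(N^{-1/2})$.
The variance and the cost are at most, respectively,
\[
\frac CN+\frac C{J^2}\sum_{k=1}^J\frac1{m_k}\le\frac CN
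\qquad\text{and}\qquad
CN+C\sum_{k=1}^J\frac Jk(m_k+\log N)\le CN.
\]
Rescaling $N$ by a constant proves the upper bound in \eqref{eq:III}.

\section{Examples attaining the lower bounds}
\label{sec:examples}

Each example is a perturbation of the Gaussian model in which $f_j=f_\circ$ for all $j$.
In that model the posterior is $\pi^\circ=\dnorm(0,\sigma^2I)$ with $\sigma^2\coloneqq1/(b+1)$.
A sweep produces i.i.d.\ proxies
\begin{equation}
X_j\sim\dnorm(u,tI),\qquad u\coloneqq\frac z{1+\lambda},\quad t\coloneqq\frac\lambda{1+\lambda}\in(0,1).
\label{eq:null}
\end{equation}
Expectations, norms and standard deviations of functions of the proxies refer to \eqref{eq:null} throughout this section.
Fix a smooth, compactly supported $\chi:\reals^d\to[0,1]$ with $\pi^\circ(\varphi\chi^2)\ge\sigma/3$.
This is possible because $\pi^\circ(\max\{\varphi,0\})>0.39\,\sigma$.

We use Le Cam's two-point method \citep[see, e.g.,][Chapter~2]{Tsybakov2009}.

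\begin{lemma}
\label{lem:lecam}
Let $f_{1:b}\in\cF_s$ have posterior $\pi$ with $\var_\pi(\varphi)\le2\sigma^2$.
Suppose that for every $(z,\lambda)$, the Kullback--Leibler divergence of the law of the report under $f_{1:b}$ from its law under the Gaussian model is at most $1/(2N)$.
Then $\cR(N)\ge\pi(\varphi)^2/(32\sigma^2)$.
\end{lemma}

\begin{proof}
By the chain rule, the divergence between the laws of the whole run of any procedure is at most $1/2$.
By Pinsker's inequality, so is their total variation distance.
Since $\pi^\circ(\varphi)=0$, under one of the two models the error is at least $|\pi(\varphi)|/2$ with probability at least $1/4$.
\end{proof}

For type III, take $f_1=f_\circ(1+a\chi^2)$ with $a=(2N)^{-1/2}$, leaving the other terms unchanged.
The divergence is at most the variance of the likelihood ratio, which is at most $a^2$.
Also $\pi(\varphi)\ge a\sigma/6$.
The other hypotheses of Lemma~\ref{lem:lecam} hold for large $N$, and the lower bound in \eqref{eq:III} follows.

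\subsection{Three-phase perturbations}

For the other two types we add the same wave to three blocks, with phases a third of a turn apart.
The three waves cancel to first order in any symmetric report.
Their product nevertheless contains a slowly varying term, which moves the posterior mean.

Let $\tau$ be a primitive cube root of unity and let $G\coloneqq\lfloor b/3\rfloor$.
Given $a>0$ and a finite set of frequencies $\Xi\subset\reals^d$ with $|\xi|\ge1$ for all $\xi\in\Xi$, define
\[
h_\xi(x)\coloneqq\chi(x)\exp(\iu\,\xi^\tr x),\qquad
H\coloneqq a\sum_{\xi}h_\xi,\qquad
g\coloneqq\frac{a^2}4\sum_{\xi\ne\xi'}h_\xi\overline{h_{\xi'}}.
\]
The last sum is over ordered pairs, so $g$ is real.
Set
\begin{equation}
f_j\coloneqq f_\circ\,\{1+\re(\tau^jH)+g\}\quad\text{for }j\le3G,\qquad f_j\coloneqq f_\circ\quad\text{for }j>3G.
\label{eq:pert}
\end{equation}
The role of $g$ is to cancel the interference between different frequencies.

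Let $\varepsilon\coloneqq a|\Xi|$, where $|\Xi|$ is the number of frequencies.
We require
\begin{equation}
\varepsilon\max_{\xi\in\Xi}|\xi|^s\le c_1
\label{eq:small}
\end{equation}
for a sufficiently small $c_1=c_1(b,d,s)$.
Then $f_j/f_\circ-1$ and its derivatives up to order $s$ are $O(c_1)$.
Taking $V_j=|x|^2/2$ and $W_j=-\log(f_j/f_\circ)$ shows that $f_{1:b}\in\cF_s$.
If $s\ge2$ we also have $\frac12I\preceq-\nabla^2\log f_j\preceq2I$, as we do for the type III example when $N$ is large.
This accounts for the restricted form of the lower bounds in Theorem~\ref{thm:main}.

For $x_1,x_2,x_3\in\reals^d$ let
\begin{equation}
\begin{split}
\Psi(x_{1:3})\coloneqq\sum_{1\le j<l\le3}\Big[&-\frac14\sum_\xi\re\{h_\xi(x_j)\overline{h_\xi(x_l)}\}\\
&+\frac18\sum_{\xi\ne\xi'}\{h_\xi(x_j)-h_\xi(x_l)\}\overline{\{h_{\xi'}(x_j)-h_{\xi'}(x_l)\}}\Big].
\end{split}
\label{eq:Psi}
\end{equation}

\begin{lemma}
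\label{lem:three}
Under \eqref{eq:small}, the model \eqref{eq:pert} satisfies $\var_\pi(\varphi)\le2\sigma^2$ and
\begin{equation}
|\pi(\varphi)|\ge\tfrac14Ga^2|\Xi|\sigma-C\varepsilon^3.
\label{eq:shift}
\end{equation}
Let $T$ be a symmetric function of three proxies.
Suppose the report is determined by the values of $T$ on the $G$ consecutive triples, together with the remaining proxies.
Then the divergence in Lemma~\ref{lem:lecam} is at most
\begin{equation}
2G\big\{a^2\sd(\E[\Psi\mid T])+C\varepsilon^3\big\}^2,
\label{eq:kl}
\end{equation}
where $\Psi$ and $T$ are evaluated at $X_{1:3}$.
\end{lemma}

\begin{proof}
Let $R(x_{1:3})$ be the average of $\prod_{j=1}^3(f_j/f_\circ)(x_j)$ over the six orderings of its arguments.
Since $\sum_{j=1}^3\tau^j=\sum_{j=1}^3\tau^{2j}=0$,
\[
\sum_{j=1}^3\re(\tau^jH)=0,\qquad
\sum_{j=1}^3\re\{\tau^jH(x)\}\re\{\tau^jH(y)\}=\tfrac32\re\{H(x)\overline{H(y)}\}.
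\]
The average of $\re\{\tau^jH(x)\}\re\{\tau^lH(y)\}$ over ordered pairs $j\ne l$ is therefore $-\frac14\re\{H(x)\overline{H(y)}\}$.
As $|H|\le\varepsilon$ and $|g|\le\varepsilon^2$, expanding the product gives, uniformly in $x_{1:3}$,
\[
R=1+\sum_jg(x_j)-\frac14\sum_{j<l}\re\{H(x_j)\overline{H(x_l)}\}+O(\varepsilon^3)=1+a^2\Psi+O(\varepsilon^3).
\]
The second equality follows on multiplying out the last sum in \eqref{eq:Psi}.

On the diagonal, $\Psi(z,z,z)=-\frac34|\Xi|\chi(z)^2$.
Hence $\pi/\pi^\circ$ is proportional to
\[
R(z,z,z)^G=1-\tfrac34Ga^2|\Xi|\chi(z)^2+O(\varepsilon^3),
\]
which is $1+O(\varepsilon^2)$.
This gives \eqref{eq:shift} and the variance bound.

The law \eqref{eq:null} is exchangeable, so the likelihood ratio for $T$ is $\E[R\mid T]/\E[R]$.
The divergence for one triple is at most the variance of this ratio, and $\E[R]^2\ge1/2$ for small $c_1$.
The triples are independent, the remaining proxies have the same law in both models, and passing to the report cannot increase the divergence.
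This proves \eqref{eq:kl}.
\end{proof}

\subsection{A single frequency}

For type I, let $\Xi=\{\omega\mathbf e_1\}$, where $\mathbf e_\alpha$ denotes the $\alpha$th basis vector.
Take $T=(X_1+X_2+X_3)/3$.
The deviations $Y_j\coloneqq X_j-T$ are independent of $T$, so $\E[\Psi\mid T]=-\frac34\Gamma(T)$ with
\[
\Gamma(y)\coloneqq\E[\chi(y+Y_1)\chi(y+Y_2)\cos(\omega\delta)],\qquad\delta\coloneqq Y_1^{(1)}-Y_2^{(1)}\sim\dnorm(0,2t).
\]
The pair $(Y_1-\delta\mathbf e_1/2,\ Y_2+\delta\mathbf e_1/2)$ is independent of $\delta$.
Conditionally on this pair, each partial derivative of $\Gamma$ has the form $\E[\psi(\delta)\cos(\omega\delta)]$ with $|\psi|,|\psi'|\le C$.
Integrating by parts,
\[
|\E[\psi(\delta)\cos(\omega\delta)]|=\frac1\omega\Big|\E\Big[\Big\{\psi'(\delta)-\frac{\delta\,\psi(\delta)}{2t}\Big\}\sin(\omega\delta)\Big]\Big|\le\frac C{\omega\sqrt t}.
\]
Thus $\Gamma$ is $C/(\omega\sqrt t)$-Lipschitz.
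Since $T\sim\dnorm(u,tI/3)$, we obtain $\sd(\E[\Psi\mid T])\le C/\omega$ for every $(u,t)$.

Choose $\omega=N^{1/(4s+2)}$ and $a=c_2\omega^{-s}$ with $c_2\le\min\{c_1,1\}$.
Then \eqref{eq:small} holds and $a\le1/\omega$, so \eqref{eq:kl} is at most $Ca^4/\omega^2=Cc_2^4/N$.
This is below $1/(2N)$ if $c_2$ is small enough.
For large $N$, \eqref{eq:shift} gives $|\pi(\varphi)|\ge ca^2$.
Lemma~\ref{lem:lecam} yields $\cR_{\mathrm I}(N)\ge ca^4$, which is the lower bound in \eqref{eq:I}.

\subsection{A geometric sequence of frequencies}

Once $S$ is reported, a single wave becomes visible when $\sqrt\lambda$ is comparable to its wavelength.
We therefore use waves at about $\log N$ different scales.
Their effects on the posterior mean add up, while any one sweep is sensitive to essentially a bounded number of scales.
Let
\[
K\coloneqq\Big\lfloor\frac{\log_2N}{10s}\Big\rfloor,\qquad
\Xi\coloneqq\{2^k\mathbf e_\alpha:K<k\le2K,\ 1\le\alpha\le d\}.
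\]
For each coordinate $\alpha$, write the three proxies in polar form:
\[
X_j^{(\alpha)}=m_\alpha+\rho_\alpha\re(\tau^je^{\iu\theta_\alpha}),\qquad j\in\{1,2,3\}.
\]
Here $m_\alpha$ is their mean and $\frac32\rho_\alpha^2$ is their sum of squared deviations.
Under \eqref{eq:null} all the variables $m_\alpha,\rho_\alpha,\theta_\alpha$ are independent, each $\theta_\alpha$ is uniform on the circle, and $3\rho_\alpha^2/(2t)$ is chi-squared with two degrees of freedom.
Take $T\coloneqq(m_\alpha,\rho_\alpha)_{\alpha\le d}$.
This statistic is symmetric, and it determines $\sum_{j\le3}X_j$ and $\sum_{j\le3}|X_j|^2$.
Lemma~\ref{lem:three} therefore applies to reports of type II.

\begin{lemma}
\label{lem:scales}
There is an absolute constant $C_1$ such that, for large $N$ and all $(u,t)\in\reals^d\times(0,1)$,
\[
\sd(\E[\Psi\mid T])\le C_1\sqrt d.
\]
\end{lemma}

\begin{proof}
We use the following case of van der Corput's lemma \citep[Chapter~VIII, Section~1]{Stein1993}.
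If $\theta$ is uniform on the circle and $\psi$ is continuously differentiable there, then for all $y>0$ and $\theta_0$,
\[
\big|\E[\psi(\theta)\exp\{\iu y\cos(\theta+\theta_0)\}]\big|\le C_\star y^{-1/2}(\sup|\psi|+\sup|\psi'|).
\]

\emph{A bound for each term.}
Consider $h_\xi(X_j)\overline{h_{\xi'}(X_l)}$ with $(\xi,j)\ne(\xi',l)$.
After conjugating if necessary, $\xi=\omega\mathbf e_\alpha$ with $\omega\ge|\xi'|$.
As a function of $\theta_\alpha$, the phase is a constant plus $\Omega\rho_\alpha\cos(\theta_\alpha+\theta_0)$.
Here $\Omega=\omega$ if $\xi'$ lies on another axis, and $\Omega=\big|\omega\tau^j-|\xi'|\tau^l\big|$ otherwise.
In the latter case, $\Omega\ge\omega$ if $j\ne l$, while $|\xi'|\le\omega/2$ if $j=l$.
So $\Omega\ge\omega/2$ in every case.

The amplitude $\chi(X_j)\chi(X_l)$ is at most $1$, and its derivative in $\theta_\alpha$ is at most $C\rho_\alpha$ in absolute value.
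Since $\E[(1+\rho_\alpha)^2/\rho_\alpha]\le C_\star t^{-1/2}$, averaging over the angles gives
\begin{equation}
\big\|\E[h_\xi(X_j)\overline{h_{\xi'}(X_l)}\mid T]\big\|_2\le C(\omega\sqrt t)^{-1/2}.
\label{eq:osc}
\end{equation}
If $\chi$ is replaced by $1$, the constant in \eqref{eq:osc} is absolute.

\emph{The case $t\ge K^{-6}$.}
The function $\Psi$ is a linear combination of $O(K^2)$ such terms, with bounded coefficients.
Hence $\|\E[\Psi\mid T]\|_2\le CK^2(2^KK^{-3})^{-1/2}$, which tends to zero.

\emph{The case $t<K^{-6}$.}
Let $\Psi_1$ be defined by \eqref{eq:Psi} with $\chi$ replaced by $1$.
Since $\|\chi(X_j)\chi(X_l)-\chi(u)^2\|_2\le C\sqrt t$, we have $\|\Psi-\chi(u)^2\Psi_1\|_2\le C/K$.
It therefore suffices to treat $\Psi_1$.

A summand of $\Psi_1$ in which $\xi$ and $\xi'$ lie on different axes is a product of two differences.
Given $T$ these are independent, and each has mean zero by exchangeability.
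Such summands contribute nothing to $\E[\Psi_1\mid T]$.
The remaining summands form $d$ groups, one for each axis, whose conditional expectations are independent.
We show that each of these has standard deviation at most $C_\star$.

Fix an axis and a pair $j<l$, and let $y_k\coloneqq2^k\sqrt t$.
For $|\xi|=2^k$,
\begin{equation}
\big\|\exp(\iu\,\xi^\tr X_j)-\exp(\iu\,\xi^\tr X_l)\big\|_2\le\sqrt2\,y_k.
\label{eq:lip}
\end{equation}
In the first sum of \eqref{eq:Psi}, the summand of frequency $2^k$ is within $\sqrt2\,y_k$ of the constant $1$ in $L^2$.
Together with \eqref{eq:osc}, this shows that its conditional expectation has standard deviation at most $C_\star\min\{y_k,y_k^{-1/2}\}$.

In the second sum, consider a summand with frequencies $2^{k'}<2^k$.
We may bound the high-frequency difference by $2$ and apply \eqref{eq:lip} to the other, or multiply out and apply \eqref{eq:osc} to the four terms.
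Its conditional expectation thus has $L^2$ norm at most $C_\star\min\{y_{k'},y_k^{-1/2}\}$.

This minimum is at most $y_{k'}$, and also at most $y_{k'}^{1/4}y_k^{-3/8}$.
Summing geometric series, the standard deviation for one axis is at most
\[
C_\star\sum_k\sum_{k'\le k}\min\{y_{k'},y_k^{-1/2}\}\le C_\star\sum_{k\in\mathbb Z}\min\{y_k,y_k^{-1/8}\}\le C_\star.\qedhere
\]
\end{proof}

Now choose $a^4=1/(16C_1^2GdN)$, so that $\varepsilon=aKd$.
The left side of \eqref{eq:small} is $O(KN^{-1/4}N^{1/5})$, which tends to zero, and $\varepsilon^3=o(a^2)$.
For large $N$, Lemma~\ref{lem:scales} bounds \eqref{eq:kl} by $8C_1^2Gda^4=1/(2N)$, while \eqref{eq:shift} gives $|\pi(\varphi)|\ge Ga^2Kd\,\sigma/5$.
By Lemma~\ref{lem:lecam},
\[
\cR_{\mathrm{II}}(N)\ge\frac{G^2a^4K^2d^2}{800}=\frac{GdK^2}{12800\,C_1^2N}.
\]
Since $G\ge b/5$, this is the lower bound in \eqref{eq:II}, and the proof of Theorem~\ref{thm:main} is complete.

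\section{Conclusion}
\label{sec:conclusion}

In the setting of Theorem~\ref{thm:main}, suitably tuned versions of the two refinements proposed for global consensus Monte Carlo are rate-optimal for the information that they use.
Extrapolation changes the exponent for the Gibbs sampler, up to a limit set by the smoothness of the likelihood.
For the SMC sampler, additional smoothness changes the minimax error only through the factor $1/s^2$.
Any further improvement in rate requires a richer report, and Section~\ref{subsec:labelled} shows that repeated draws from the individual nodes are enough.

The results have several restrictions.
They concern the worst case over a nonparametric class, and a procedure that knows a parametric form for the $f_j$ may do better.
The constants in \eqref{eq:II} are absolute, but the value of $N$ beyond which it holds depends on $(b,d,s,L)$ and may be very large.
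We count sweeps, many of which could share a round of communication.
The lower bounds do not cover reports containing likelihood values or gradients, or kernel variances that differ between blocks.
Finally, our examples need three blocks, and we have not determined the rates of types I and II when $b=2$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\section{Proofs of the supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $Y_{1:b}\sim\dnorm(0,\Sigma-\Sigma')$, so that $\E[Y_j]=0$ and $\E|Y_j|^2\le d\lambda$.
Assumption~\ref{ass:class}(a) gives
\[
\E[\log f_j(x_j+Y_j)]\ge\log f_j(x_j)-Ld\lambda/2-L\sqrt{d\lambda}.
\]
Summing over $j$ and applying Jensen's inequality, $\mathbf f_{\Sigma-\Sigma'}\ge e^{-C\sqrt\lambda}\,\mathbf f$.
Convolving both sides with $\dnorm(0,\Sigma')$ proves the first claim.
The second follows because $F_\lambda(z)=\mathbf f_{\lambda I}(z,\dots,z)$.

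Each $f_j$ is $L\sqrt d$-Lipschitz, so $f_j\ge1/(2L)$ on $B$.
Thus $F_\lambda\ge e^{-C}F_0\ge c$ on $B$, while $F_\lambda\le L^b$ everywhere.
This gives the bounds on $\cZ_\lambda$ and $\pi_\lambda$.
In particular $\varphi(Z)$ has a density bounded by $C$, so its variance is at least $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Since $\cZ_\lambda\ge c$, by the quotient rule it suffices to treat $\mu(gF_\lambda)$ for $g\in\{1,\varphi,\varphi^2\}$.
Continuity follows from dominated convergence.
For $\lambda>0$, all spatial derivatives of $f_j^{(\lambda)}$ are bounded, locally uniformly in $\lambda$, and $\partial_\lambda f_j^{(\lambda)}=\frac12\Delta f_j^{(\lambda)}$.
Those of order at most $s$ are bounded by $L$.
Those of order $s+1$ are bounded by $C\lambda^{-1/2}$, as is seen by placing one derivative on the Gaussian kernel.

The $k$th derivative of $\mu(gF_\lambda)$ is a linear combination of integrals
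\[
\int g\mu\prod_j\partial^{\alpha_j}f_j^{(\lambda)},
\]
where the multi-indices $\alpha_j$ have total order $2k$.
At most one of them has order greater than $k$.
If one does, integrate by parts until it has order exactly $k$; the other factors then carry at most $k$ derivatives between them.
Every derivative of $g\mu$ is a polynomial multiple of $\mu$, so there are no boundary terms.
For $k\le s$, each resulting integral is bounded by $C$.
For $k=2$ and $s=1$, at most two of the factors $f_j^{(\lambda)}$ carry two derivatives, which gives the bound $C/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $(Z,X_{1:b})\sim\tpi_\lambda$ and $Y\coloneqq\beta\bar X$.
The density of $Y$ is proportional to
\[
\dnorm(y;0,\beta I)\,\E\Big[\prod_jf_j(y/\beta+\epsilon_j-\bar\epsilon)\Big],
\]
where the $\epsilon_j$ are i.i.d.\ $\dnorm(0,\lambda I)$ with mean $\bar\epsilon$.
Replacing each $f_j$ by $e^{-V_j}$ changes the expectation by a factor between $e^{-bL}$ and $e^{bL}$, and makes it log-concave in $y$ by Pr\'ekopa's theorem.

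We use two standard facts \citep[Chapter~4]{Bakry2014}.
A density that is log-concave relative to $\dnorm(0,\beta I)$ has Poincar\'e constant at most $\beta$.
Multiplying a density by a function with values in $[e^{-bL},e^{bL}]$ increases its Poincar\'e constant by a factor depending only on $bL$.
Hence $\var[\psi(Y)]\le C\,\E|\nabla\psi(Y)|^2$ for smooth $\psi$.

For bounded $g$, let $\psi(Y)\coloneqq\E[g(Z)\mid X_{1:b}]$.
By \eqref{eq:condz}, $\nabla\psi(Y)=\cov(g(Z),Z\mid X_{1:b})/(1-\beta)$.
The Cauchy--Schwarz inequality then gives $|\nabla\psi(Y)|^2\le\var(g(Z)\mid X_{1:b})/(1-\beta)$.
Since $1-\beta\ge\lambda/(b+1)$, the law of total variance yields
\[
\var[g(Z)]\le(1+C/\lambda)\,\E[\var(g(Z)\mid X_{1:b})].
\]
The operator $P_\lambda$ is the composition of conditional expectation given $X_{1:b}$ with its adjoint, so it is self-adjoint and positive semi-definite \citep{Liu1994}.
Moreover $\pi_\lambda(g\,(I-P_\lambda)g)=\E[\var(g(Z)\mid X_{1:b})]$.
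The claim follows, as bounded functions are dense in $L^2(\pi_\lambda)$.
\end{proof}

\end{document}
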